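# Kesten-type theorems for affine stochastic difference equations driven by fractional noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $X_{n+1}=A(\xi_n)X_n+B(\xi_n)$ in $\mathbb R^d$, where $A,B$ are affine and satisfy a non-degeneracy condition, and $\xi$ is a scalar fractional Gaussian noise with Hurst index $H$. For $H<1/2$, under a proximality condition, the $p$-th moment of the linear flow is $\exp(n\Lambda(p)+\frac12\mu(p)^2n^{2H}+o(n^{2H}))$. If the Lyapunov exponent is negative and some moment grows exponentially, the stationary solution has tail $t^{-\kappa}\exp((c+o(1))(\log t)^{2H})$. We identify $c\ge0$ and show that it is positive for scalar equations with a given index $\kappa$ and weak noise. For $H>1/2$, if the Lyapunov exponent is negative but becomes positive under some constant bias of the noise, the tail is $\exp(-(\mathfrak c+o(1))(\log t)^{2-2H})$ with a variational constant $\mathfrak c$. As an application, in a two-asset model with $H>1/2$, positive optimal growth and consumption exceeding interest, the growth-optimal strategy also has the best ruin exponent.

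## 1 Introduction

Optimal control of stochastic difference equations (SΔEs) on an infinite horizon rests on an estimate for the size of the state. With white noises, the ordinary discount $e^{-\lambda n}$ can be used; see for example [2]. With fractional noises, Han and Li [1] proved well-posedness and a maximum principle under the discount $e^{-\lambda n^\gamma}$, $\gamma>1$. They point out that this weight does not involve $H$, whereas in continuous time the moments of $e^{\sigma B^H_t}$ grow like $e^{Ct^{2H}}$. This leaves two questions: how does $H$ enter the long-run behaviour in discrete time, and how large is the state really?

For independent noises, the second question is answered by the theorem of Kesten [3] and Goldie [4]: the stationary solution of an affine SΔE has a tail asymptotic to $Ct^{-\kappa}$. It was extended to Markov coefficients by de Saporta [5], Roitershtein [6] and Collamore [7]. Kevei [8] found slowly varying corrections when a moment condition fails. These works use renewal theory, which is not available for fractional noises. For general dependent walks, Glynn and Whitt [9] and Duffield and O'Connell [10] derive first-order logarithmic tails from large deviation hypotheses, and [10] covers fractional Brownian motion with drift. Here the walk is the logarithmic norm of a matrix product. It is not Gaussian, and for $d>1$ it is not additive.

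In this paper we consider
$$X_{n+1}=(A_0+\xi_nA_1)X_n+B_0+\xi_nB_1,\tag{1.1}$$
which is the state equation of [1] with affine coefficients. Write $\Phi_n$ for the product of $n$ coefficient matrices. We always assume the non-degeneracy condition (H2.1), which holds for almost all coefficients.

For $H<1/2$, under the proximality condition (H2.2), we prove
$$\log\mathbb E\|\Phi_n\|^p=n\Lambda(p)+\tfrac12\mu(p)^2n^{2H}+o(n^{2H}).\tag{1.2}$$
Here $\mu(p)$ is the derivative of $\Lambda(p)$ with respect to a constant bias added to the noise. So the continuous-time scale $n^{2H}$ reappears as a second-order term. If also the Lyapunov exponent is negative and $\Lambda$ takes a positive value, then
$$\log\mathbb P(|X_0|>t)=-\kappa\log t+\Big(\frac{\mu(\kappa)^2}{2\Lambda'(\kappa-)^{2H}}+o(1)\Big)(\log t)^{2H},\tag{1.3}$$
where $X$ is the stationary solution and $\kappa$ is the positive zero of $\Lambda$. Kesten's asymptotics therefore fail whenever $\mu(\kappa)\ne0$. We show that this happens for every $H<1/2$ and every $\kappa>0$ in suitable scalar equations.

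For $H>1/2$, if the Lyapunov exponent is negative and some constant bias makes it positive, we prove
$$\log\mathbb P(|X_0|>t)\sim-\mathfrak c\,(\log t)^{2-2H},\qquad 0<\mathfrak c<\infty.\tag{1.4}$$
In particular $X_0$ has no moment of positive order. To our knowledge, (1.2)–(1.4) are new even for $d=1$.

The main work is in (1.2), which meets two obstacles.

- The tilted law $\|\Phi_n\|^p\,d\mathbb P$ is a long-range Gibbs measure that is not log-concave, and $\mu(p)$ exists only if it has no first-order phase transition in the bias. We exclude such a transition by showing that stripes of two phases would gain too much free energy. This idea comes from Biskup, Chayes and Kivelson [11], who used it for Ising spins with long-range repulsion.
- The stripe argument needs approximate convexity in the bias. For matrices this requires projective contraction, in the spirit of Guivarc'h and Raugi [12], under a measure with no Markov property. We obtain it from the fact that a fractional noise cannot be interpolated exactly.

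The proof of (1.4) adapts to matrix products the slowly varying shifts of Bolthausen and Deuschel [13].

Section 2 gives the assumptions and reduces the tail to matrix products. Section 3 proves (1.2), and Section 4 proves (1.3) and (1.4). Section 5 treats an investment problem.

## 2 Infinite horizon SΔEs

Let $\xi_n=B^H(n+1)-B^H(n)$, $n\in\mathbb Z$. This sequence is stationary, mixing and reversible, with covariance
$$r(k)=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big).$$
Let $\Gamma_n=(r(j-k))_{j,k\le n}$. The spectral density is comparable to $|\omega|^{1-2H}$, so its reciprocal is integrable. By Kolmogorov's interpolation theorem [14],
$$\tau^2:=\operatorname{Var}(\xi_0\mid\xi_k,\ k\ne0)>0.$$
If $H<1/2$, then $r(k)<0$ for $k\neq0$ and $\sum_kr(k)=0$. In that case, for every integer interval $I$,
$$\sum_k|r(k)|=2,\qquad\sum_{j\in I,\,k\notin I}|r(j-k)|=|I|^{2H}.\tag{2.1}$$

We use the Frobenius norm. Put $A(s)=A_0+sA_1$, $B(s)=B_0+sB_1$, and
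$$\Phi_{[i,j]}(x)=A(x_i)\cdots A(x_j),\quad \Phi_n=\Phi_{[1,n]},\quad S_n=\log\|\Phi_n\|,\quad R_n(x)=\sum_{k=1}^n\Phi_{k-1}(x)B(x_k).$$
The Lyapunov exponent with bias $b$ is $\chi(b)=\lim_nn^{-1}\mathbb ES_n(\xi+b\mathbf 1)$. We use the following assumptions.

**(H2.1)** There is $m$ such that the polynomial $v^\top(\Phi_m(x)z+tR_m(x))$ is non-constant in $x$ for all non-zero $v\in\mathbb R^d$ and non-zero $(z,t)\in\mathbb R^{d+1}$.

**(H2.2)** Some product $\Phi_l(x^*)$ has a non-zero, algebraically simple eigenvalue of strictly largest modulus.

**(H2.3)** $\chi(0)<0$.

Assumption (H2.1) is in force throughout Sections 2–4. By compactness, its polynomial has a non-constant monomial with coefficient at least $c|v||(z,t)|$ in modulus. By iteration, $v^\top\Phi_n\not\equiv0$ for all $n$ and $v\ne0$.

**Remark 1.** For $d=1$, (H2.1) and (H2.2) hold, with $m=2$, as soon as $A_1\ne0$ and (1.1) has no constant solution.

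For general $d$, (H2.1) holds with $m=d^2+1$ outside a proper algebraic set of coefficients. Indeed, its failure for some complex $v,z,t$ is an algebraic condition, so one example suffices. Take $A_0=\operatorname{diag}(\lambda_i)$, $B_0=0$, and all entries of $A_1,B_1$ equal to $1$, with the numbers $1,\lambda_i,\lambda_i/\lambda_j$ $(i\ne j)$ distinct. If the coefficients of $x_1,\dots,x_m$ all vanish, Vandermonde's determinant gives $tv=0$, $v_iz_j=0$ for $i\neq j$, and $\sum v_iz_i\lambda_i^{m-1}=0$. This is impossible.

We now introduce tilted Gaussian measures. Let $\mathcal G$ be the class of positive definite matrices $\Gamma$, of any size $N$, with
$$\Gamma_{kk}=1,\qquad|\Gamma_{jk}|\le|r(j-k)|,\qquad(\Gamma^{-1})_{kk}\le\tau^{-2}.$$
It contains $\Gamma_N$ and is convex for each $N$. It is stable under erasing the entries between a set of sites and its complement, since this can only increase conditional variances.

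Fix $\bar p>1$. A *weight* is a function
$$W(x)=\prod_iw_i(\|\Phi_{I_i}(x)\|),$$
where the intervals $I_i\subset[1,N]$ are disjoint, and each $w_i$ is positive and non-decreasing on $(0,\infty)$ with $w_i(\lambda s)\le\lambda^{\bar p}w_i(s)$ for $\lambda\ge1$. For $x\sim\mathcal N(y,\Gamma)$, $\Gamma\in\mathcal G$, set $Z=\mathbb EW(x)$ and $dQ=Z^{-1}W\,d\mathcal N(y,\Gamma)$.

For a set $J$ of sites, $c_J$ and $\Sigma_J$ denote the *Gaussian* conditional mean and covariance of $x_J$ given $x_{J^c}$. For a polynomial $q$, let $[q]$ be the largest modulus of its coefficients.

**Lemma 1.** *Let $|J|=j$. Under $Q$, given $x_{J^c}$, the vector $G=x_J-c_J$ has density at most $C(1+|g|)^C$ with respect to $\mathcal N(0,\Sigma_J)$. For a non-zero polynomial $q$ of degree at most $j$, whose coefficients may depend on $x_{J^c}$,*
$$Q\big(|q(x_J)|\le\varepsilon[q]\ \big|\ x_{J^c}\big)\le C(1+|c_J|)^{1/2}\varepsilon^{1/(2j)}.\tag{2.2}$$
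*Here $C$ depends only on $j,\bar p,d,H$. If $J$ is an interval of $m$ sites, $\|h\|_\infty\le1$, and $U,V$ are non-zero matrices depending on $x_{J^c}$, then*
$$Q\big(\|U\Phi_J(x+h)V\|\le\varepsilon\|U\|\|V\|\ \big|\ x_{J^c}\big)\le C'(1+|c_J|)^{1/2}\varepsilon^{1/(2m)}.\tag{2.3}$$

*Proof.* We have $\operatorname{tr}\Sigma_J\le j$ and $\Sigma_J^{-1}=(\Gamma^{-1})_{JJ}$, so the eigenvalues of $\Sigma_J$ lie in $[\tau^2/j,j]$. The Carbery–Wright inequality [15] states that a polynomial of degree at most $j$ in a Gaussian vector is smaller than $\varepsilon$ times its $L^2$ norm with probability at most $Cj\varepsilon^{1/j}$. Thus, under the Gaussian law,
$$\mathbb P(|q(G)|\le\varepsilon[q])\le C\varepsilon^{1/j}.\tag{2.4}$$

At most $j$ of the matrices $\Phi_{I_i}$ depend on $G$. Let $a_i$ be the largest modulus of a coefficient of such a matrix, as a polynomial in $G$. Then $\|\Phi_{I_i}\|\le C(1+|G|)^ja_i$. By (2.4), all these norms exceed $ca_i$ with conditional probability at least $1/2$. The conditions on $w_i$ now give $W\le C(1+|G|)^C\,\mathbb E[W\mid x_{J^c}]$, which is the density bound.

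Since $[q]\le C(1+|c_J|)^j[q(c_J+\cdot)]$, (2.2) follows from (2.4) and the Cauchy–Schwarz inequality. For (2.3), apply (2.2) and (H2.1) to the entry formed from the longest row of $U$ and the longest column of $V$. ∎

The eigenvalue bounds survive conditioning on infinitely many coordinates. So for $W=1$ the lemma also applies to the whole sequence $\xi$.

Under (H2.3), equation (1.1) has a unique stationary solution, given by the almost surely convergent backward series [16, Theorem 1.1]. By reversibility, $X_0$ has the law of $R=\lim R_n(\xi)$.

**Proposition 2.** *Assume (H2.1) and (H2.3). For all large $L$,*
$$\mathbb P(|X_0|>e^L)\le\sum_{n\ge1}\mathbb P\big(S_n>L-4\log(L+n)\big)+Ce^{-cL^2},$$
$$\mathbb P(|X_0|>e^L)\ge\tfrac12\sup_n\mathbb P\big(S_n>L+(m+2)\log L\big)-Ce^{-cL^2}.$$

*Proof.* If $|B(\xi_{n+1})|\le L+n$ and $S_n\le L-4\log(L+n)$ for all $n\ge0$, then $|R|\le e^L$. This gives the upper bound.

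For the lower bound, put $J=[n+1,n+m]$ and write
$$R=R_n+\Phi_n\big(R_m(\xi_J)+\Phi_m(\xi_J)R'\big),$$
where $R'$ depends on the sites after $J$. By (H2.1), some coordinate of $R$ is a polynomial $q$ in $\xi_J$ with $[q]\ge c\|\Phi_n\|$. Apply (2.2) with $\varepsilon=L^{-m-1}$ on the event $|c_J|\le L$, whose complement has probability at most $Ce^{-cL^2}$. ∎

## 3 A second-order expansion of the moments

In this section $H<1/2$. Put $Z_n(p,b)=\mathbb E\|\Phi_n(\xi+b\mathbf 1)\|^p$.

**Theorem 3.** *Let $H<1/2$ and assume (H2.1), (H2.2). For $p>0$ and $b\in\mathbb R$, the limit $F(p,b)=\lim n^{-1}\log Z_n(p,b)$ exists, is finite and is convex in $p$. The derivative $\partial_bF$ exists and is jointly continuous. Locally uniformly in $(p,b)$,*
$$\log Z_n(p,b)=nF(p,b)+\tfrac12\big(\partial_bF(p,b)\big)^2n^{2H}+o(n^{2H}).$$

We write $\Lambda(p)=F(p,0)$ and $\mu(p)=\partial_bF(p,0)$.

In the proof, $\bar p$ is arbitrary, $p\in[1/\bar p,\bar p]$ and $\|y\|_\infty\le\bar p$. All estimates, including tightness and convergence in probability, are uniform in $N$, $\Gamma\in\mathcal G$, $y$, the weight and the sites involved. We write $\partial_k=\partial/\partial y_k$.

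**Lemma 4.**

(a) *All partial derivatives of $Z$ in $y$ of order at most three are bounded by $CZ$.*

(b) *Replacing $\Gamma$ by $\Gamma'\in\mathcal G$ changes $\log Z$ by at most $C\sum_{j,k}|\Gamma_{jk}-\Gamma'_{jk}|$.*

(c) *$Q(|x_k|>s)\le Ce^{-s}$ and $Q(|c_J|>3s|J|^{1/2})\le C|J|e^{-s}$.*

(d) *For $i\le k\le j$, the ratio $\|\Phi_{[i,k-1]}\|\|\Phi_{[k+1,j]}\|/\|\Phi_{[i,j]}\|$ is tight under $Q$.*

*The constants in (a)–(c) do not depend on $A_0,A_1$.*

*Proof.* Put $u=\Gamma^{-1}(x-y)$, so that $u_J=\Sigma_J^{-1}(x_J-c_J)$. Differentiating the Gaussian density in the variables $y_J$ multiplies it by a polynomial in $u_J$ with bounded coefficients. Lemma 1 gives (a).

Along $\Gamma+\theta(\Gamma'-\Gamma)$, the heat equation for the Gaussian density gives
$$\frac{d}{d\theta}\log Z=\frac12\sum_{j,k}(\Gamma'-\Gamma)_{jk}\frac{\partial_j\partial_kZ}{Z},\tag{3.1}$$
and (b) follows.

By a Gaussian shift, (a) and (2.1),
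$$\mathbb E_Qe^{\pm(x_k-y_k)}=e^{1/2}Z(y\pm\Gamma e_k)/Z(y)\le C.$$
Lemma 1 gives $\mathbb E_Qe^{|u_k|}\le C$. Since $c_J=x_J-\Sigma_Ju_J$ and $\Sigma_J$ has operator norm at most $2$, we get (c).

If $[i,j]$ has at least $m$ sites, (d) follows from (c) and from (2.3) for an interval $J\subset[i,j]$ containing $k$. Otherwise, note that a fixed number of coordinates has a tight law with bounded density, and that $\Phi_{[i,j]}\not\equiv0$. ∎

From now on in this section $W=\|\Phi_N\|^p$. Split $[1,N]$ into consecutive intervals $I_-,I,I_+$, and let $W'=\|\Phi_{I_-}\|^p\|\Phi_I\|^p\|\Phi_{I_+}\|^p$. Then $W\le W'$. By (c) and (d), $W'/W$ is tight under the measure tilted by $W'$, so $\mathbb EW\ge c\,\mathbb EW'$. We then make $x_I$ independent of $x_{I^c}$, using (b) and (2.1). This gives
$$\log Z=\log\mathbb E\|\Phi_I\|^p+\log\mathbb E\big[\|\Phi_{I_-}\|^p\|\Phi_{I_+}\|^p\big]+O(|I|^{2H}).\tag{3.2}$$
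In particular $|\log Z_{kn}-k\log Z_n|\le Ckn^{2H}$. Exchanging $k$ and $n$ shows that $n^{-1}\log Z_n$ is Cauchy, and
$$|\log Z_n(p,b)-nF(p,b)|\le Cn^{2H}.\tag{3.3}$$
The limit $F$ is continuous, and convex in $p$ by Hölder's inequality.

The next lemma says that the direction of a long product is stable under small shifts. It is trivial for $d=1$.

**Lemma 5.** *Let $M_k=\Phi_{k-1}^\top\Phi_{k-1}/\|\Phi_{k-1}\|^2$. For deterministic $h$, we have $M_k(x+h)-M_k(x)\to0$ in $Q$-probability as $\|h\|_\infty\to0$.*

*Proof.* A fixed number of coordinates has a tight law with bounded density. Hence, for a fixed non-zero vector polynomial $q$ in these coordinates,
$$\frac{q(x+h)}{|q(x+h)|}-\frac{q(x)}{|q(x)|}\to0\quad\text{in probability}.\tag{3.4}$$
This settles the case of bounded $k$.

Fix a large integer $j$. Below, $o(1)$ refers to $j\to\infty$. Let $\lambda$ be the eigenvalue in (H2.2). Let $O_j\subset\mathbb R^{jl}$ be the cube of half-side $\varepsilon_j=e^{-C_0j}$ centred at $x^*$ repeated $j$ times. If $C_0$ is large, there are $c_0>0$ and fixed non-zero vectors $v_1,v_2$ such that
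$$\|\lambda^{-j}\Phi_{jl}(x+h)-v_1v_2^\top\|\le Ce^{-4c_0j}\qquad(x\in O_j,\ \|h\|_\infty\le\varepsilon_j).\tag{3.5}$$
Immediately to the left of $k$, place $K=\lceil e^{j^6}\rceil$ disjoint windows of $jl$ sites, each flanked by its own two buffers of $m$ sites. By (3.4) we may assume that $k$ is large enough for this. Call a window $J$ *good* if $x_J\in O_j$.

*Some window is good with probability $1-o(1)$.* For matrices $U,V$, bounded $s^*$, $\varepsilon\le1$ and any $s'$,
$$\|U+s'V\|^p\le C\varepsilon^{-1-\bar p}(1+|s'|)^{\bar p}\int_{s^*-\varepsilon}^{s^*+\varepsilon}\|U+sV\|^p\,ds.$$
Applying this in each variable of $J$ gives $W(x)\le e^{Cj^2+\bar p\|x_J\|_1}\int_{O_j}W\,dx_J$. On the event $|c_J|\le j^2$, the Gaussian conditional expectation of $e^{\bar p\|x_J\|_1}$ is at most $e^{Cj^3}$, and the Gaussian conditional density is at least $e^{-Cj^5}$ on $O_j$. On this event, therefore,
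$$Q(J\text{ is good}\mid x_{J^c})\ge\delta_j:=e^{-Cj^5}.$$
The event has probability $1-o(1)$ by Lemma 4(c). Let $q_0$ be the probability that no window is good. Each window is the only good one with probability at least $\delta_j(q_0-o(1))$. These $K$ events are disjoint, so $q_0\le o(1)+(K\delta_j)^{-1}=o(1)$.

*A good window fixes the direction.* Select the rightmost good window $J$, with buffers $J',J''$, and write $\Phi_{k-1}=U\Phi_{J'}\Phi_J\Phi_{J''}V$. By Lemma 4(c), with probability $1-o(1)$ all $2K$ buffers have coordinates and conditional means bounded by $j^7$. The selection of $J$ does not depend on any buffer. We may thus apply (2.3) on the event that a given window is selected, and sum over the windows. With probability $1-o(1)$, both at $x$ and at $x+h$,
$$|U\Phi_{J'}v_1|\ge e^{-c_0j}\|U\|,\qquad|v_2^\top\Phi_{J''}V|\ge e^{-c_0j}\|V\|.$$
By (3.5), $\lambda^{-j}\Phi_{k-1}$ then equals $(U\Phi_{J'}v_1)(v_2^\top\Phi_{J''}V)$ up to a relative error $o(1)$. So, at both points, $M_k$ is within $o(1)$ of the orthogonal projection onto $(v_2^\top\Phi_{J''}V)^\top$.

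For fixed $j$, this vector is one of finitely many non-zero polynomials in a fixed number of coordinates. Let $\|h\|_\infty\to0$, use (3.4), and then let $j\to\infty$. ∎

**Lemma 6.** *There is a non-decreasing function $\omega$ with $\omega(0+)=0$ such that, for every interval $I$ and $|t|\le1$,*
$$\log Z(y+t\mathbf 1_I)\ge\log Z(y)+t\sum_{k\in I}\partial_k\log Z(y)-|I|\,|t|\,\omega(|t|).$$

*Proof.* Put $h^k=t\mathbf 1_{I\cap[1,k-1]}$. By Jensen's inequality,
$$\log\frac{Z(y+t\mathbf 1_I)}{Z(y)}\ge\sum_{k\in I}\mathbb E_Q\log\frac{W(x+h^k+te_k)}{W(x+h^k)}.\tag{3.6}$$
Fix $k$, condition on the other coordinates, and write $x_k=c_k+g$ and $\tau_k^2=\Sigma_{\{k\}}\in[\tau^2,1]$. As functions of $g$, $\|\Phi_N(x)\|^2$ and $\|\Phi_N(x+h^k)\|^2$ are multiples of non-negative quadratics $\psi,\tilde\psi$, normalized by $[\psi]=[\tilde\psi]=1$.

Let $M'=\Phi_{[k+1,N]}\Phi_{[k+1,N]}^\top/\|\Phi_{[k+1,N]}\|^2$. The two quadratics are proportional to
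$$\operatorname{tr}\big(A(c_k+g)^\top MA(c_k+g)M'\big),$$
with $M=M_k(x)$ and $M=M_k(x+h^k)$ respectively. The variables $c_k$ and $x_k$ are tight. At the realized value of $g$, the first trace is bounded below in probability by Lemma 4(d). Hence Lemma 5 gives $[\psi-\tilde\psi]\to0$ in probability as $t\to0$.

The conditional density of $g$ is $f\propto\psi^{p/2}e^{-g^2/(2\tau_k^2)}$. It is absolutely continuous, and $|\psi'|\le2\psi^{1/2}$ gives
$$|f'(g)|\le C\psi(g)^{(p-1)/2}(1+g^2)e^{-g^2/2}.$$
By (2.4) for quadratics, $e^{g^2/2}f'$ is bounded in $L^q$ of the standard Gaussian measure, for some $q>1$. The same estimate shows that $\psi\mapsto\log\psi$ is continuous from the non-zero non-negative quadratics into every Gaussian $L^{q'}$, $q'<\infty$.

The conditional expectation of the $k$-th term of (3.6), divided by $t$, is
$$-\frac p2\int_0^1\!\!\int\log\tilde\psi(g+\theta t)\,f'(g)\,dg\,d\theta .$$
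By Hölder's inequality it is bounded by a constant. As $|t|+[\psi-\tilde\psi]\to0$, it differs by $o(1)$ from
$$-\frac p2\int f'\log\psi\,dg=\tau_k^{-2}\int gf(g)\,dg.$$
The $Q$-expectation of the right side is $\partial_k\log Z$. Bounded convergence finishes the proof. ∎

Put $D(p,b,t)=(F(p,b+t)-F(p,b))/t$. Suppose that $\Gamma$ restricted to $I$ equals $\Gamma_{|I|}$, and that $|y_k-b|\le\delta$ on $I$. By (3.2), (3.3) and Lemma 4(a),
$$\log Z(y+t\mathbf 1_I)-\log Z(y)=|I|\,t\,D(p,b,t)+O(|I|^{2H}+|I|\delta).$$
Lemma 6 then gives, for $0<t\le1$,
$$D(p,b,-t)-e\le\frac1{|I|}\sum_{k\in I}\partial_k\log Z(y)\le D(p,b,t)+e,\qquad e=C\,\frac{|I|^{2H-1}+\delta}{t}+\omega(t).\tag{3.7}$$

**Lemma 7.** *Fix $K$. Let $p_n\to p>0$, let $b_{n,1},\dots,b_{n,K}$ be bounded, and let $t_n\to0$ with $t_nn^{1-2H}\to\infty$. Assume $D(p_n,b_{n,i},\pm t_n)\to\mu_i$ for both signs. Let $y\in\mathbb R^{Kn}$ equal $b_{n,i}$ on the $i$-th block of $n$ sites. Then*
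$$\log\mathbb E\|\Phi_{Kn}(\xi+y)\|^{p_n}=n\sum_iF(p_n,b_{n,i})+\frac{n^{2H}}2\sum_{i,i'}\mu_i\mu_{i'}r(i-i')+o(n^{2H}).$$

*Proof.* Interpolate linearly, with parameter $\theta$, between $\Gamma_n\oplus\dots\oplus\Gamma_n$ and $\Gamma_{Kn}$. Let $I,I'$ be intervals of length at least $\varepsilon n$ inside blocks $i\ne i'$, and put
$$\varphi(s,s')=\log Z\big(y+s\mathbf 1_I/|I|+s'\mathbf 1_{I'}/|I'|\big).$$
By (3.7), $\nabla\varphi\to(\mu_i,\mu_{i'})$ uniformly on the unit square and in $\theta$. The third derivatives of $\varphi$ are bounded by Lemma 4(a), so Taylor's formula forces $\varphi_{ss'}(0,0)\to0$. Thus
$$\frac1{|I||I'|}\sum_{j\in I,\,k\in I'}\frac{\partial_j\partial_kZ}Z=(\varphi_{ss'}+\varphi_s\varphi_{s'})(0,0)\to\mu_i\mu_{i'}.$$

So $\partial_j\partial_kZ/Z$, viewed as a bounded step function of $(j/n,k/n)$, converges weak-* to $\mu_i\mu_{i'}$ on $[i-1,i]\times[i'-1,i']$. On this square, $n^{2-2H}r(j-k)$ is the cell average of $H(2H-1)|s-s'|^{2H-2}$. That function is integrable there, with integral $r(i-i')$.

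We integrate (3.1) over $\theta$. At the block-diagonal end, the expectation factorizes up to a constant factor, as in the proof of (3.2). We obtain
$$\log\mathbb E\|\Phi_{Kn}(\xi+y)\|^{p_n}=\sum_i\log Z_n(p_n,b_{n,i})+n^{2H}\sum_{i<i'}\mu_i\mu_{i'}r(i-i')+o(n^{2H}).\tag{3.8}$$

Now apply (3.8) to $K'$ blocks that all carry the bias $b_{n,i}$. The double sum becomes $\frac12\mu_i^2(K'^{2H}-K')$. Comparing with (3.3) at length $K'n$ gives
$$\limsup_n\,n^{-2H}\big|\log Z_n(p_n,b_{n,i})-nF(p_n,b_{n,i})-\tfrac12\mu_i^2n^{2H}\big|\le CK'^{2H-1}.$$
Let $K'\to\infty$ and substitute the result into (3.8). ∎

*Proof of Theorem 3.* **One-sided derivatives.** Fix $p$ and omit it from the notation. Letting $|I|\to\infty$ in (3.7) gives $D(b,-s)\le D(b,t)+\omega(s)+\omega(t)$. Applying this at the base points $b\pm s$ gives, for $0<s<t\le1$,
$$D(b,s)\le D(b,t)+2\omega(t),\qquad D(b,-s)\ge D(b,-t)-2\omega(t).\tag{3.9}$$
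Also $D$ is bounded, by Lemma 4(a). Hence the one-sided derivatives $\mu_\pm=D(b,0\pm)$ exist.

**They are equal.** Use (3.7) with $|I|=n$, $t=n^{H-1/2}$ and $\delta=\delta_n:=t^{3/2}$. We find $\varepsilon_n\to0$ such that, whenever $\|y-b\mathbf 1\|_\infty\le\delta_n$, each average of $\partial_k\log Z(y)$ over $n$ consecutive sites lies in $[\mu_--\varepsilon_n,\mu_++\varepsilon_n]$.

Choose $t_n=T_nn^{2H-1}$, with $T_n\to\infty$ so slowly that $2t_n\le\delta_n$ and $T_n(\varepsilon_n+\omega(\delta_n))\to0$. Fix an even $K$, and let $y$ be the striped profile with $b_{n,i}=b+2(-1)^it_n$. Integrating the gradient from $b\mathbf 1$ to $y$ and using (3.3), we get
$$\log\mathbb E\|\Phi_{Kn}(\xi+y)\|^p\le KnF(b)+Knt_n(\mu_+-\mu_-)+C(Kn)^{2H}+o(n^{2H}),$$
with $C$ independent of $K$.

On the other hand, Lemma 7 applies with $\mu_i=\mu_+$ for even $i$ and $\mu_i=\mu_-$ for odd $i$. By (3.9),
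$$n\sum_iF(b_{n,i})\ge KnF(b)+Knt_n(\mu_+-\mu_-)-o(n^{2H}).$$
Therefore $\sum_{i,i'}\mu_i\mu_{i'}r(i-i')\le2CK^{2H}$. Put $\mu_i=0$ outside $[1,K]$. Since $\sum_kr(k)=0$,
$$\sum_{i,i'}\mu_i\mu_{i'}r(i-i')=\frac12\sum_{i,i'\in\mathbb Z}|r(i-i')|(\mu_i-\mu_{i'})^2\ge(K-1)|r(1)|(\mu_+-\mu_-)^2.$$
As $2H<1$, letting $K\to\infty$ gives $\mu_+=\mu_-$.

**Conclusion.** By (3.9),
$$D(p,b,-t)-2\omega(t)\le\partial_bF(p,b)\le D(p,b,t)+2\omega(t).$$
Both bounds are continuous in $(p,b)$ and tend to $\partial_bF$ as $t\to0$, so $\partial_bF$ is continuous. If $(p_n,b_n)\to(p,b)$, the mean value theorem shows that Lemma 7 applies with $K=1$ and $\mu_1=\partial_bF(p,b)$. This is the locally uniform expansion. ∎

**Remark 2.** Let $B_0=B_1=0$ and start (1.1) at a deterministic $z\ne0$. Under the homogeneous part $(t=0)$ of (H2.1), which is all that this section uses, (2.3) and Lemma 4(c) show that $\mathbb E|X_n|^p$ is comparable to $Z_n(p,0)$. So, with (H2.2), the series
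$$\sum_ne^{-\Lambda(p)n-\lambda n^{2H}}\,\mathbb E|X_n|^p$$
converges for $\lambda>\mu(p)^2/2$ and diverges for $\lambda<\mu(p)^2/2$.

## 4 The tail of the stationary solution

We begin with $H<1/2$.

**Theorem 8.** *Let $H<1/2$, assume (H2.1)–(H2.3), and assume that $\Lambda(p)>0$ for some $p>0$. Then $\Lambda$ has a unique positive zero $\kappa$, its left derivative $\rho=\Lambda'(\kappa-)$ is positive, and*
$$\log\mathbb P(|X_0|>e^L)=-\kappa L+\tfrac12\mu(\kappa)^2(L/\rho)^{2H}+o(L^{2H}).$$

*Proof.* For integers $\ell,j\ge1$, put
$$g_{\ell,j}(x)=\sup_{x'\in\mathbb R^\ell}\{S_\ell(x')-j|x-x'|\}.\tag{4.1}$$
These Lipschitz functions decrease to $S_\ell$ as $j\to\infty$. By (H2.3), one of them, $g$, has $\mathbb Eg(\xi)<0$. Bound $S_{k\ell}$ by the sum of $g$ over $k$ blocks. Gaussian concentration and (2.1) give $\ell\Lambda(p)\le p\,\mathbb Eg+Cp^2$, which is negative for small $p$. The claims about $\kappa$ and $\rho$ follow by convexity.

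Write $Z_n(p)=Z_n(p,0)$ and $V=\frac12\mu(\kappa)^2(L/\rho)^{2H}$. Fix a small $\varepsilon>0$ and put $n_\pm=\lfloor(1\pm\varepsilon)L/\rho\rfloor$. Constants denoted by $C$, $C_1$ or $O(\cdot)$ do not depend on $\varepsilon$, and $L$ is large in terms of $\varepsilon$.

**Upper bound.** We estimate the series in Proposition 2. For $n\le n_+$, Markov's inequality with exponent $\kappa$ and Theorem 3 bound each term by $\exp(-\kappa L+V+C\varepsilon L^{2H})$.

For $n>n_+$, use an exponent $\kappa-s$ with $\Lambda(\kappa-s)<-s\rho/(1+\varepsilon/2)$. By (3.3), each term is at most $e^{-\kappa L-c_\varepsilon n}$ for some $c_\varepsilon>0$. Summing and letting $\varepsilon\to0$ gives the upper bound.

**Lower bound.** We tilt slightly below $\kappa$, because $\Lambda$ is not known to be differentiable there. Put $\delta=\varepsilon^{H-1}L^{2H-1}$ and $p=\kappa-2\delta$. The uniformity in Theorem 3 gives
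$$\log Z_n(\kappa-i\delta)=-i\delta\rho n+V+O(\varepsilon L^{2H}),\qquad n\in[n_-,n_+],\ i=1,2,3.\tag{4.2}$$

Let $dQ=e^{pS_{n_+}}d\mathbb P/Z_{n_+}(p)$. If $\log\varphi$ is $p$-Lipschitz, then $e^{pS_n}\varphi(S_n)\|\Phi_{[n+1,n_+]}\|^p$ is a weight that dominates $e^{pS_{n_+}}\varphi(S_n)$. Apply Lemma 4(b) to this weight and (3.2) to $Z_{n_+}(p)$. This gives
$$\mathbb E_Q\varphi(S_n)\le e^{C(\varepsilon L)^{2H}}\,\frac{\mathbb E[e^{pS_n}\varphi(S_n)]}{Z_n(p)},\qquad n\in[n_-,n_+].\tag{4.3}$$
Taking $\varphi(s)=e^{\pm\delta s}$ and using (4.2), we get
$$Q(S_{n_-}\ge L)+Q(S_{n_+}\le L)\le2\exp\big(-(\varepsilon^H-C\varepsilon^{2H})L^{2H}\big)\to0.$$
By Lemma 4(c), with $Q$-probability tending to one, all increments $S_n-S_{n-1}$ with $n\le n_+$ are at most $2\log L$. Hence some deterministic $n\in[n_-,n_+]$ satisfies $Q(|S_n-L|\le2\log L)\ge1/(2n_+)$.

For this $n$, take $\varphi(s)=e^{-\kappa|s-L|/2}$ in (4.3). It gives
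$$\mathbb E[e^{pS_n}\varphi(S_n)]\ge e^{-C_1(\varepsilon L)^{2H}}Z_n(p).$$
Put $u=4C_1(\varepsilon L)^{2H}/\kappa$. The event $|S_n-L|>u$ contributes at most $e^{-2C_1(\varepsilon L)^{2H}}Z_n(p)$ to the left side. Using (4.2) once more,
$$\mathbb P(S_n\ge L-u)\ge\tfrac12e^{-p(L+u)-C_1(\varepsilon L)^{2H}}Z_n(p)\ge\exp\big(-\kappa L+V-C\varepsilon^HL^{2H}\big).$$
This holds for every large $L$. Replace $L$ by $L+2u$, apply Proposition 2, and let $\varepsilon\to0$. ∎

**Remark 3.** Jensen's inequality under the law of $T\xi$, $T>0$, together with $\|\Phi_n\|^d\ge|\det\Phi_n|$, gives
$$\Lambda(p)\ge\frac pd\,\mathbb E\log|\det A(T\xi_0)|-\Big(\frac{T^2-1}2-\log T\Big).\tag{4.4}$$
Likewise $\chi(b)\ge d^{-1}\mathbb E\log|\det A(\xi_0+b)|$ for every $H$. So if $\det A(\cdot)$ is non-constant, the positivity assumptions of Theorems 8 and 10 hold automatically.

**Remark 4.** Let $d=1$ and $A(s)=a+\sigma s$. If $a=0$, then $\mu=0$ by symmetry, and Theorem 8 only says that the correction is $o(L^{2H})$. In contrast, for fixed $p$,
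$$\mu(p)\sim p\sigma/a\qquad\text{as }\sigma/a\to0.$$
Indeed, $\mu(p)$ is the limit of the averages of $\partial_k\log Z$, by (3.7). Moreover $\partial_k\log Z=\mathbb E_Qh_k(a/\sigma+c_k)$, where $h_k(s)=\partial_s\log\mathbb E|s+\tau_k\eta|^p$ and $\eta$ is standard normal. The $h_k$ are uniformly bounded and $sh_k(s)\to p$ uniformly as $|s|\to\infty$. By Lemma 4(c), $c_k$ has uniformly exponential tails, which proves the claim.

For small $\sigma/a$, the right side of (4.4) has non-zero derivative at $T=1$, so $\Lambda(p)>p\chi(0)$. Multiplying $(a,\sigma)$ by a constant leaves $\mu$ unchanged, and we can choose the constant so that $\Lambda(p)=0>\chi(0)$. Take $B\equiv1$. Thus for every $H<1/2$ and $\kappa>0$ there are equations of index $\kappa$ with $t^\kappa\mathbb P(|X_0|>t)\to\infty$.

We turn to $H>1/2$. Let $\mathcal K$ be the operator on $L^2(0,1)$ with kernel $H(2H-1)|s-t|^{2H-2}$. It is compact, positive and injective. Put $\mathcal I(h)=\frac12\|\mathcal K^{-1/2}h\|_2^2$, with value $+\infty$ outside the range of $\mathcal K^{1/2}$. The level sets of $\mathcal I$ are compact.

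Let $h^{(n)}\in\mathbb R^n$ list the averages of $h$ over $n$ equal cells. The map $T\varphi=(\mathcal K^{1/2}\varphi)^{(n)}$ satisfies $TT^*=n^{2-2H}\Gamma_n$. Hence
$$\{y:\tfrac12y^\top\Gamma_n^{-1}y\le\beta n^{2-2H}\}=\{h^{(n)}:\mathcal I(h)\le\beta\}.\tag{4.5}$$

Let $\phi$ be continuous, of at most linear growth, with $\phi(0)<0<\sup\phi$. Define
$$\mathfrak c(\phi)=\inf\Big\{\mathcal I(h)\Big(\int_0^1\phi(h)\Big)^{2H-2}:\ \int_0^1\phi(h)>0\Big\}.\tag{4.6}$$
This is finite because $\{\mathcal I<\infty\}$ is dense in $L^2$. It is positive because the constraint forces $\|h\|_2\ge c$, while $\mathcal I(h)\ge c\|h\|_2^2$ and $\int\phi(h)\le C(1+\|h\|_2)$.

**Proposition 9.** *Let $H>1/2$, let $\phi$ be as above, and let $Y_n:\mathbb R^n\to[-\infty,\infty)$ be measurable.*

(a) *Suppose that $\mathbb P\big(Y_n(\xi+h^{(n)})\ge n\int\phi(h)-\varepsilon n\big)\to1$ for all continuous $h$ and $\varepsilon>0$. Then*
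$$\liminf_{L\to\infty}L^{2H-2}\log\sup_n\mathbb P(Y_n(\xi)>L)\ge-\mathfrak c(\phi).$$

(b) *Suppose that $Y_n$ is continuous, that $Y_n(x)\le C(n+\|x\|_1)$, and that for every $\beta>0$*
$$\sup_{\mathcal I(h)\le\beta}\Big(n^{-1}Y_n(\xi+h^{(n)})-\int\phi(h)\Big)^+\to0\quad\text{in probability}.\tag{4.7}$$
*Then for each $c'<\mathfrak c(\phi)$ there is $\varepsilon>0$ such that, for large $L$,*
$$\sum_n\mathbb P(Y_n(\xi)>L-\varepsilon n)\le\exp(-c'L^{2-2H}).$$

*Proof.* (a) The infimum (4.6) may be restricted to $h=\mathcal K\varphi$ with $\varphi$ bounded, and these $h$ are continuous. Take such an $h$ and $n=\lceil L/(\int\phi(h)-2\varepsilon)\rceil$. Then $Y_n(\xi+h^{(n)})>L$ with probability at least $1/2$. By the Neyman–Pearson lemma and (4.5),
$$\mathbb P(Y_n(\xi)>L)\ge\mathbb P\big(\eta>(2\mathcal I(h))^{1/2}n^{1-H}\big),$$
with $\eta$ standard normal. Let $L\to\infty$, then $\varepsilon\to0$, and optimize over $h$.

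(b) Borell's inequality [17] states that if a set has Gaussian measure at least $1/2$, the complement of its enlargement by the Cameron–Martin ball of radius $s$ has measure at most $e^{-s^2/2}$. With (4.5) and (4.7), it gives for large $n$
$$\mathbb P\Big(Y_n>n\max_{\mathcal I(h)\le\beta}\int\phi(h)+\varepsilon n\Big)\le\exp(-\beta n^{2-2H}).\tag{4.8}$$
Choose a small $\theta>0$, and then $\varepsilon\ll\theta$. We treat three ranges of $n$.

For small $\beta$, the maximum in (4.8) is negative. So the terms with $n\ge L/\theta$ sum to at most $\exp(-\mathfrak c(\phi)L^{2-2H})$.

For $n\le\theta L$, the event forces $\sum_{k\le n}|\xi_k|\ge cL$. Each signed sum of $\xi_1,\dots,\xi_n$ has variance at most $n^{2H}$. Gaussian concentration bounds each of these terms by $\exp(-c\theta^{-2H}L^{2-2H})$.

For $\theta L<n<L/\theta$, choose $a\in\varepsilon\mathbb N$ with $L/n-3\varepsilon\le a\le L/n-2\varepsilon$. Only finitely many values of $a$ occur. With $\beta=\mathfrak c(\phi)a^{2-2H}$, the maximum in (4.8) is at most $a$. So each term is at most $\exp\big(-\mathfrak c(\phi)((1-3\varepsilon/\theta)L)^{2-2H}\big)$. ∎

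We also need a law of large numbers. Let $\zeta$ be a stationary mixing Gaussian sequence, let $g:\mathbb R^\ell\to\mathbb R$ be Lipschitz, and put $\bar g(b)=\mathbb Eg(\zeta_1+b,\dots,\zeta_\ell+b)$. Summing over consecutive blocks $I\subset[1,n]$ of length $\ell$, we have
$$\mathbb E\sup_{\mathcal I(h)\le\beta}\Big|\frac1n\sum_Ig\big((\zeta+h^{(n)})_I\big)-\frac1\ell\int\bar g(h)\Big|\to0.\tag{4.9}$$
For a single step function $h$, this is the ergodic theorem. Both terms are uniformly Lipschitz in $h\in L^2$, so a finite net of step functions gives (4.9).

**Theorem 10.** *Let $H>1/2$ and assume (H2.1), (H2.3), and that $\chi(b)>0$ for some $b$. Then $\chi$ is continuous with at most logarithmic growth, and*
$$\lim_{L\to\infty}L^{2H-2}\log\mathbb P(|X_0|>e^L)=-\mathfrak c(\chi)\in(-\infty,0).$$

*Proof.* Integrating (2.3) with $W=1$ gives, for $x=\xi+y$, $n\ge1$ and $\ell\ge m$,
$$0\le\mathbb E\log\frac{\|\Phi_n(x)\|\,\|\Phi_{[n+1,n+\ell]}(x)\|}{\|\Phi_{n+\ell}(x)\|}\le C\log(2+\|y\|_\infty).\tag{4.10}$$
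It also gives $|\mathbb ES_m(x)|\le C\log(2+\|y\|_\infty)$. Hence
$$0\le\ell^{-1}\mathbb ES_\ell(\xi+b\mathbf 1)-\chi(b)\le C\ell^{-1}\log(2+|b|).$$
Since $\mathbb ES_\ell(\xi+y)$ is continuous in $y$, the claims about $\chi$ follow.

Fix $\beta$ and $\varepsilon$, and let $g=g_{\ell,j}$ be as in (4.1). Take $\ell$ large, and then $j$ large. By the last display and Dini's theorem, $\ell^{-1}\int\bar g(h)\le\int\chi(h)+\varepsilon$ on the compact set $\{\mathcal I\le\beta\}$.

Now $S_n$ is at most the sum of $g$ over blocks, plus a remainder from fewer than $\ell$ sites. The remainder is negligible because $\|h^{(n)}\|_\infty\le\sqrt n\|h\|_2$. So (4.9) proves (4.7) for $Y_n=S_n$ and $\phi=\chi$, with convergence in $L^1$.

For continuous $h$, (4.10) and Riemann sums give
$$\liminf_nn^{-1}\mathbb ES_n(\xi+h^{(n)})\ge\int\chi(h)-C/\ell$$
for every $\ell\ge m$. The upper bound just proved applies to any single $h\in L^2$. Therefore $n^{-1}S_n(\xi+h^{(n)})\to\int\chi(h)$ in $L^1$.

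Both parts of Proposition 9 now apply. Since $\log(L+n)\le\log L+n/L$, Proposition 2 completes the proof. ∎

## 5 Application

We consider a version of the investment model of [1, Section 4]. The noise is placed in the log-return, so that wealth stays positive, and a proportion $c\in(0,1)$ is consumed in every period:
$$X_n=(1-c)\big((1-u_n)e^{r_0}+u_ne^{\nu+\sigma\xi_n}\big)X_{n-1},\qquad X_0=1,\quad\sigma>0.$$
A strategy is a sequence of measurable functions $u_n=u_n(\xi_1,\dots,\xi_{n-1})\in[0,1]$. The investor wants to minimize the ruin probability
$$\Psi^u(L)=\mathbb P\big(\inf_nX_n<e^{-L}\big).$$
With independent returns, growth and security generally conflict [18]. We show that long memory removes this conflict at the level of the ruin exponent. In contrast to the small-noise analysis of [19], $\sigma$ is fixed here.

Put $g(u,x)=-\log[(1-c)((1-u)e^{r_0}+ue^{\nu+\sigma x})]$, which is $\sigma$-Lipschitz in $x$. Let $\hat\xi_n$ and $s_n^2$ be the conditional mean and variance of $\xi_n$ given $\xi_1,\dots,\xi_{n-1}$. Then $s_n\downarrow s\ge\tau$. With $\eta$ standard normal, define
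$$\psi(a,v)=\min_{u\in[0,1]}\mathbb Eg(u,a+v\eta),\qquad\phi(b)=\mathbb E\psi\big(b+\sqrt{1-s^2}\,\eta,\ s\big).$$
The growth-optimal strategy $u_n^*$ is the minimizer for $(a,v)=(\hat\xi_n,s_n)$. It is unique by strict convexity.

**Theorem 11.** *Let $H>1/2$. Assume that the optimal growth rate $-\phi(0)$ is positive and that $(1-c)e^{r_0}<1$. Then, for every strategy $u$,*
$$\liminf_{L\to\infty}L^{2H-2}\log\Psi^u(L)\ \ge\ \lim_{L\to\infty}L^{2H-2}\log\Psi^{u^*}(L)=-\mathfrak c(\phi).$$

*Proof.* The functions $\psi$ and $\phi$ are Lipschitz, and $\phi(-\infty)=-\log((1-c)e^{r_0})>0$. So $\mathfrak c(\phi)$ is defined.

The sequence $\zeta_k=\mathbb E[\xi_k\mid\xi_j,\ j<k]$ is stationary, mixing and Gaussian, with variance $1-s^2$. Also $\mathbb E|\zeta_k-\hat\xi_k|^2=s_k^2-s^2\to0$. By (4.9),
$$\frac1n\sum_{k\le n}\psi\big(\hat\xi_k+h^{(n)}_k,s_k\big)\to\int\phi(h)\tag{5.1}$$
in $L^1$, for each $h\in L^2$ and uniformly on level sets of $\mathcal I$.

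Let $u$ be any strategy and $Y_n=-\log X_n$. If the noise is shifted by $h^{(n)}$, the $k$-th increment of $Y$ has conditional mean at least $\psi(\hat\xi_k+h_k^{(n)},s_k)$ and conditional variance at most $\sigma^2$. By (5.1), Proposition 9(a) applies. This proves the lower bound for every $u$.

For $u^*$, write $Y_n=\bar Y_n+M_n$, where $\bar Y_n=\sum_{k\le n}\psi(\hat\xi_k,s_k)\le Cn$ and $M$ is a martingale. Let $P$ be the linear map $\xi\mapsto\hat\xi$. The innovation decomposition gives
$$\sum_{k\le n}s_k^{-2}\big(y_k-(Py)_k\big)^2=y^\top\Gamma_n^{-1}y.$$
By (4.5), $\|h^{(n)}-Ph^{(n)}\|_1=O(n^{3/2-H})=o(n)$, uniformly on level sets of $\mathcal I$. Together with (5.1), this verifies (4.7) for $\bar Y_n$.

Gaussian concentration, applied conditionally at each step, gives $\mathbb Ee^{\theta M_n}\le e^{n\theta^2\sigma^2/2}$. Hence
$$\Psi^{u^*}(L)\le\sum_n\mathbb P\big(\bar Y_n>(1-\varepsilon)L-\varepsilon n\big)+\sum_ne^{-\varepsilon^2(L+n)/(2\sigma^2)}.$$
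The second sum is negligible because $2-2H<1$. Proposition 9(b) bounds the first, and letting $\varepsilon\to0$ completes the proof. ∎

## References

[1] Y. Han, Y. Li, Maximum principle for optimal control of infinite horizon stochastic difference equations driven by fractional noises. arXiv:2510.20058 (2025).

[2] R. Chen, Q. Zhang, Fully coupled nonlinear forward-backward stochastic difference equations: spectral contraction and infinite-horizon maximum principle. arXiv:2609.11354 (2026).

[3] H. Kesten, Random difference equations and renewal theory for products of random matrices. Acta Math. 131 (1973).

[4] C. M. Goldie, Implicit renewal theory and tails of solutions of random equations. Ann. Appl. Probab. 1 (1991).

[5] B. de Saporta, Tail of the stationary solution of the stochastic equation $Y_{n+1}=a_nY_n+b_n$ with Markovian coefficients. Stochastic Process. Appl. 115 (2005).

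[6] A. Roitershtein, One-dimensional linear recursions with Markov-dependent coefficients. Ann. Appl. Probab. 17 (2007).

[7] J. F. Collamore, Random recurrence equations and ruin in a Markov-dependent stochastic economic environment. Ann. Appl. Probab. 19 (2009).

[8] P. Kevei, A note on the Kesten–Grincevičius–Goldie theorem. Electron. Commun. Probab. 21 (2016).

[9] P. W. Glynn, W. Whitt, Logarithmic asymptotics for steady-state tail probabilities in a single-server queue. J. Appl. Probab. 31A (1994).

[10] N. G. Duffield, N. O'Connell, Large deviations and overflow probabilities for the general single-server queue, with applications. Math. Proc. Cambridge Philos. Soc. 118 (1995).

[11] M. Biskup, L. Chayes, S. A. Kivelson, On the absence of ferromagnetism in typical 2D ferromagnets. Comm. Math. Phys. 274 (2007).

[12] Y. Guivarc'h, A. Raugi, Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence. Z. Wahrsch. Verw. Gebiete 69 (1985).

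[13] E. Bolthausen, J.-D. Deuschel, Critical large deviations for Gaussian fields in the phase transition regime, I. Ann. Probab. 21 (1993).

[14] Yu. A. Rozanov, Stationary Random Processes. Holden-Day (1967).

[15] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8 (2001).

[16] P. Bougerol, N. Picard, Strict stationarity of generalized autoregressive processes. Ann. Probab. 20 (1992).

[17] C. Borell, The Brunn–Minkowski inequality in Gauss space. Invent. Math. 30 (1975).

[18] L. C. MacLean, W. T. Ziemba, G. Blazenko, Growth versus security in dynamic investment analysis. Management Sci. 38 (1992).

[19] D. Criens, M. Nendel, A small-noise analysis of controlled functional differential equations with Gaussian noise. arXiv:2607.22362 (2026).
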